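# THE BEST LINK FUNCTION FOR NORMAL APPROXIMATION TO THE POSTERIOR DISTRIBUTION WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

We ask how the link of a generalized linear model affects the number $p$ of covariates for which the posterior based on $n$ observations is approximately normal in total variation. The responses are univariate, the link is smooth, and the prior is uniform on the set where all linear predictors lie in a fixed compact interval. For $p\to\infty$, $p=o(n)$, we find the necessary and sufficient condition for asymptotic normality to hold for all balanced designs and all interior true values. It is $p^2/n\to0$ for every link but one. The exception is Anscombe's parametrization (the cube root for Poisson data), for which the condition is $p^3/n^2\to0$, or $(p\log p)/n\to0$ if the family is normal. The gain is attained by the usual approximation based on the maximum likelihood estimate and the observed information. The log-likelihood need not be concave.

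*Key words*: Anscombe link, Bernstein–von Mises theorem, critical dimension, generalized linear model, leverage, observed information.

*AMS 2020 Subject Classification*: Primary 62F15, 62J12.

## 1. Introduction

In a generalized linear model (GLM), the independent responses $x_1,\dots,x_n$ have densities

$$f(x_i;\theta_i)=\exp[x_i\theta_i-\psi(\theta_i)],\qquad \theta_i=g(z_i^T\beta),\tag{1.1}$$

where $z_i\in\mathbb R^p$ are known covariates and $g$ is the link function. Call a sequence of designs *balanced* if the largest leverage is $O(p/n)$. Ghosal [7] showed that the posterior of $\beta$ is asymptotically normal in total variation for any smooth link, under a condition that reads $(p^4\log p)/n\to0$ for balanced designs. His condition is the same for all links. We ask whether the true limit on $p$ depends on the link, and if so, which link is best.

The growth condition has since been weakened to $p^3/n\to0$ by Spokoiny [18] and, for canonical links, to $p^2/n\to0$ by Katsevich [11], up to model-dependent factors; see also [9]. Katsevich [12] proved that the Laplace approximation in general needs $p^2/n\to0$. The same scale appears in the bounds for Gaussian variational approximations [14], and in the work of Li and Lu [15], who allow non-canonical links with a concave log-likelihood. Larger dimensions have been reached in normal regression [4], and by approximations that are not normal [13].

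We show that every family has exactly one link, up to an affine change of the predictor, that passes the barrier $p\asymp n^{1/2}$ on all balanced designs. It is given by

$$z^T\beta=\int^{\theta}\psi''(s)^{1/3}\,ds.\tag{1.2}$$

With this link the barrier moves to $n^{2/3}$, and only the normal linear model goes further. The sufficient conditions are proved for the Laplace approximation. The necessary conditions hold against every normal law, however its mean and covariance are chosen. We also show that the expected information, which is used in [7], cannot replace the observed information. This is a high-dimensional counterpart of the preference expressed by Efron and Hinkley [6].

The transformation (1.2) is due to Anscombe [1], who introduced it to make a one-parameter likelihood nearly normal. See [8] and [10] for its later study in fixed dimension. To our knowledge its effect on the critical dimension has not been considered. The exponent $2/3$ also occurs, for a different problem, in the theory of linear contrasts of M-estimates [16].

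The main difficulty lies in the tails. The posterior lives on an ellipsoid within which a linear predictor can move by $p/\sqrt n$. Beyond the square-root barrier, therefore, no Taylor expansion is uniformly valid there, and the log-likelihood need not be concave. We handle this by bounding the likelihood in terms of the distance to a small polytope (Lemma 2.3). Three tools are borrowed: a log-concave surrogate for the posterior, as in [17]; the logarithmic Sobolev inequality, as in [9] and [11]; and Gaussian smoothing of an empirical process, as in [2].

As in [7], we treat univariate responses and confine the linear predictors to a compact interval. Unlike [7], we require five derivatives of the link and a condition on the prior over its whole support. Section 2 contains the theorems and derives them from six lemmas, which are proved in Section 3. Section 4 treats the standard families.

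## 2. Setup and Main Results

Fix a nondegenerate family (1.1), a link $g$ and a compact interval $\mathcal I$. The design, $p$ and the true value $\beta_0$ may change with $n$. The parameter space is
$$\Theta_n=\{\beta: z_i^T\beta\in\mathcal I,\ i=1,\dots,n\},$$
and $\Pi_n$ is the posterior. Let $d(P,Q)=\sup_A|P(A)-Q(A)|$, and let $d_n$ be the infimum of $d(\Pi_n,\nu)$ over all normal laws $\nu$. Write $\hat\beta$ for the maximum likelihood estimate (MLE) over $\Theta_n$ and $\hat J_n$ for the observed information at $\hat\beta$. Put

$$w=\psi''(g)\,g'^2,\qquad \gamma=\psi'''(g)\,g'^3+3\psi''(g)\,g'g''.$$

We call $g$ an *Anscombe link* if $\gamma\equiv0$ on $\mathcal I$. Since $(\psi''(g)g'^3)'=g'\gamma$, this is equivalent to (1.2) up to an affine change of the predictor.

Say that the model *tolerates* the sequence $p=p_n$ if $d_n\to_p0$ for every balanced sequence of $n\times p$ designs and every sequence of true values satisfying (A0) and (A1) below.

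**Theorem 2.1.** *Let $g$ satisfy (A0), let the prior be uniform on $\Theta_n$, and let $p\to\infty$, $p=o(n)$. The model tolerates $p$ if and only if*

(a) *$p^2/n\to0$, when $g$ is not an Anscombe link;*

(b) *$p^3/n^2\to0$, when $g$ is an Anscombe link and the family is not normal;*

(c) *$(p\log p)/n\to0$, when $g$ is an Anscombe link and the family is normal.*

*Whenever $p$ is tolerated, $d(\Pi_n,N(\hat\beta,\hat J_n^{-1}))\to_p0$ for all such designs and true values.*

We use the following conditions; the last two are needed for general designs and priors.

(A0) The link is five times continuously differentiable near $\mathcal I$, $g'\ne0$ on $\mathcal I$, and $g(\mathcal I)$ lies in the interior of the natural parameter space. The matrix $A_n=\sum z_iz_i^T$ is positive definite.

(A1) The true predictors $t_i=z_i^T\beta_0$ stay in a compact subset of the interior of $\mathcal I$ that does not depend on $n$.

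(A2) The prior has support $\Theta_n$, its log-density is $K_n$-Lipschitz there, and $\kappa_n=K_n\|A_n^{-1/2}\|_{op}\to0$.

(A3) With $\eta_n=\max_i\|A_n^{-1/2}z_i\|$, we have $p\eta_n^4\to0$.

Thus $\eta_n^2$ is the largest leverage. The condition of [7] corresponding to (A3) is $p^{3/2}(\log p)^{1/2}\eta_n\to0$. Put

$$B_n=\sum_i w(t_i)z_iz_i^T,\qquad a_i=B_n^{-1/2}z_i,\qquad H_{ij}=a_i^Ta_j,\qquad \bar\gamma_n=\max_i|\gamma(t_i)|.$$

Theorem 2.1 rests on two bounds that do not require balance.

**Theorem 2.2.** *Assume (A0)–(A3). With probability tending to one, $\hat\beta$ is unique and $\hat J_n$ is positive definite. Moreover, $\max_i|z_i^T(\hat\beta-\beta_0)|\to_p0$ and*

$$d\big(\Pi_n,N(\hat\beta,\hat J_n^{-1})\big)=O_p\big(\bar\gamma_n\,p^{1/2}\eta_n+p^{1/2}\eta_n^2+\kappa_n\big).$$

The consistency of the fitted predictors is a hypothesis in Theorem 2.2 of [7]. Here it is a conclusion, for every link.

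**Theorem 2.3.** *Assume (A0), (A1) and (A3), let the prior be uniform on $\Theta_n$, and let $p\to\infty$. Put*

$$\Lambda_n^2=\sum_{i,j}\gamma(t_i)\gamma(t_j)H_{ij}^3+\sum_i\psi''(g(t_i))\,g'''(t_i)^2H_{ii}^3 .$$

*If $\Lambda_n^2/(p\eta_n^4)$ is bounded away from zero, then $\min(1,\Lambda_n)/d_n=O_p(1)$.*

We now prepare the proofs. Constants $c,C>0$ may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors, matrices and tensors alike. For a symmetric tensor $T$, we write $T[v]$ and $T[M]$ for its contraction with a vector or a matrix.

Put $h_i=H_{ii}$, $h=\max h_i$ and $\omega=ph^2$. Since $\sum w(t_i)a_ia_i^T=I$ and $w$ is bounded away from $0$ and $\infty$,
$$h\asymp\eta_n^2,\qquad \sum_i h_i\asymp p,\qquad \sum_jH_{ij}^2\le Ch_i,$$
and $\omega\to0$ under (A3). For real numbers $b_i$ and $l=1,\dots,4$,

$$\Big\|\sum_i b_ia_i^{\otimes l}\Big\|^2=\sum_{i,j}b_ib_jH_{ij}^l\le C\sum_i b_i^2h_i^{l-1}.\tag{2.1}$$

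For $l=1$ this says $\|H\|_{op}\le C$. For $l\ge2$ it follows from $2|b_ib_jH_{ij}^l|\le H_{ij}^2(b_i^2h_i^{l-2}+b_j^2h_j^{l-2})$.

Let $\varepsilon_i=x_i-Ex_i$, $e_i=1+|\varepsilon_i|$, and
$$\Delta=\sum_i\varepsilon_ig'(t_i)a_i,\qquad J=I-\sum_i\varepsilon_ig''(t_i)a_ia_i^T.$$
Then $E\Delta\Delta^T=I$. Lemmas 2.1–2.4 assume (A0)–(A3).

**Lemma 2.1.** (a) *$\|J-I\|_{op}\to_p0$, and $\sum e_i^2a_ia_i^T\le CI$ with probability tending to one.*

(b) *$\max_i|a_i^T\Delta|\to_p0$ and $\sum e_i^2(a_i^T\Delta)^4=O_p(ph)$.*

(c) *For bounded constants $b_i$ and $l\le3$, $E\|\sum_i\varepsilon_ib_i(a_i^T\Delta)a_i^{\otimes l}\|^2\le Cph^l$.*

Transform to $u=B_n^{1/2}(\beta-\beta_0)$, which ranges over $U_n=B_n^{1/2}(\Theta_n-\beta_0)$, and let $Z_n(u)$ be the likelihood ratio. Define

$$k_i(s)=\psi(g(t_i+s))-\psi(g(t_i))-\psi'(g(t_i))\{g(t_i+s)-g(t_i)\},$$
$$q_i(s)=k_i(s)-\tfrac12w(t_i)s^2,\qquad r_i(s)=g(t_i+s)-g(t_i)-g'(t_i)s-\tfrac12g''(t_i)s^2.$$

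Then
$$-\log Z_n(u)=-\Delta^Tu+\tfrac12u^TJu+\sum_i(q_i-\varepsilon_ir_i)(a_i^Tu).$$
By (A0) there is $c_0\in(0,1/4]$ such that

$$k_i(s)\ge\tfrac32c_0\,w(t_i)s^2\quad\text{whenever } t_i+s\in\mathcal I.\tag{2.2}$$

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Take $\delta>0$ so small that $t_i\pm2\delta\in\mathcal I$ for all $i$. On all of $\mathbb R^p$, define

$$W(u)=-\Delta^Tu+\tfrac12u^TJu+\sum_iR_i(a_i^Tu),\qquad R_i(s)=\chi(s/\delta)\,(q_i-\varepsilon_ir_i)(s).$$

The function $R_i$ and its first two derivatives vanish at $0$. Also $|R_i''|\le C_0\delta e_i$, with $C_0$ free of $\delta$. By Lemma 2.1(a) we can fix $\delta$ so that, with probability tending to one,

$$\rho I\le\nabla^2W\le2I\ \text{ everywhere},\qquad \rho=1-c_0/2.\tag{2.3}$$

We work on the event where (2.3) and the inequality of Lemma 2.1(a) hold. Constants may now depend on $\delta$. We have $|R_i^{(l)}|\le Ce_i$ for $l=3,4,5$, and

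$$T_3:=\nabla^3W(0)=\sum_i\{\gamma(t_i)-\varepsilon_ig'''(t_i)\}a_i^{\otimes3}.\tag{2.4}$$

Let $\tilde\Pi$ be the law with density proportional to $e^{-W}$. Write $\tilde E$ for its expectation, $\bar u$ for its mean and $\hat u$ for its mode. We use these standard consequences of (2.3) (see [3]):

- the Poincaré inequality, $\operatorname{Var}_{\tilde\Pi}\phi\le2\tilde E\|\nabla\phi\|^2$;
- the logarithmic Sobolev inequality, $\mathrm{KL}(\nu\,\|\,\tilde\Pi)\le E_\nu\|\nabla\log(d\nu/d\tilde\Pi)\|^2$;
- concentration, $\log\tilde Ee^{\phi-\tilde E\phi}\le L^2/(2\rho)$ for $L$-Lipschitz $\phi$.

By the Cramér–Rao inequality, the covariance matrix of $\tilde\Pi$ is at least $I/2$.

Lemma 2.2 locates $\tilde\Pi$. Lemma 2.3 is the tail estimate that allows Lemma 2.4 to replace the posterior by $\tilde\Pi$. Lemmas 2.5 and 2.6 serve the lower bound.

**Lemma 2.2.** *$\|\hat u-\Delta\|^2+\|\bar u-\Delta\|^2=O_p(ph)$. Consequently $\|\hat u\|^2+\|\bar u\|^2=O_p(p)$ and $\max_i(|a_i^T\hat u|+|a_i^T\bar u|)\to_p0$.*

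**Lemma 2.3.** *Let $Q=\{u:\max_i|a_i^Tu|\le\alpha\}$, and let $D(u)$ be the Euclidean distance from $u$ to $Q$. There is $\alpha\in(0,\delta/2]$ such that, with probability tending to one,*

$$\log Z_n(u)\le-W(u)+\tfrac12(1-c_0)D(u)^2\quad\text{for all }u\in U_n.$$

**Lemma 2.4.** *With probability tending to one, $\hat u$ is the unique maximizer of $Z_n$ on $U_n$, and the posterior of $u$ is within distance $C(\kappa_n+e^{-c/h})$ of $\tilde\Pi$.*

**Lemma 2.5.** *Let $S^2=\tilde E\|\nabla^3W\|^2>0$. If (2.3) holds and $\sup_u\|\nabla^4W(u)\|\le MS$, then $d(\tilde\Pi,\nu)\ge c_M\min(1,S)$ for every normal law $\nu$, where $c_M>0$ depends only on $M$.*

**Lemma 2.6.** *Under the hypotheses of Theorem 2.3, $\Lambda_n/S=O_p(1)$.*

*Proof of Theorem 2.2.* The claims about $\hat\beta$ and $\hat J_n$ follow from Lemmas 2.2 and 2.4 and (2.3). Indeed, $W=-\log Z_n$ near $\hat u$, so $G:=\nabla^2W(\hat u)$ equals $B_n^{-1/2}\hat J_nB_n^{-1/2}$.

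Let $\xi\sim N(0,G^{-1})$. By Pinsker's inequality and the logarithmic Sobolev inequality,

$$2\,d\big(N(\hat u,G^{-1}),\tilde\Pi\big)^2\le E_\xi\|\nabla W(\hat u+\xi)-G\xi\|^2 .$$

Write $\hat s_i=a_i^T\hat u$ and $\xi_i=a_i^T\xi$. Since $\nabla W(\hat u)=0$, Taylor's formula gives

$$\nabla W(\hat u+\xi)-G\xi=\tfrac12T_3[\xi\xi^T]+\sum_ib_ia_i,\qquad |b_i|\le Ce_i\xi_i^2(|\hat s_i|+|\xi_i|).$$

By (2.1) and Lemmas 2.1(a) and 2.2,
$$E_\xi\Big\|\sum_i b_ia_i\Big\|^2\le C\sum_i e_i^2(h^2\hat s_i^2+h_i^3)=O_p(\omega).$$
For the leading term,

$$E_\xi\|T_3[\xi\xi^T]\|^2\le C\big(\|T_3\|^2+\|T_3[I]\|^2+\|T_3[G^{-1}-I]\|^2\big).$$

Apply (2.1) to the nonrandom part of (2.4), and use the orthogonality of the $\varepsilon_i$ for the random part. This gives
$$E\|T_3\|^2+E\|T_3[I]\|^2\le C(\bar\gamma_n^2ph+\omega).$$
Next, $\|T_3[v]\|^2\le Ch\sum e_i^2(a_i^Tv)^2\le Ch\|v\|^2$ for all vectors $v$. By duality, $\|T_3[M]\|^2\le Ch\|M\|^2$ for all matrices $M$. Finally,
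$$\|G^{-1}-I\|^2\le C\|G-I\|^2\le C\|J-I\|^2+Ch\sum_i e_i^2\hat s_i^2=O_p(ph).$$
Hence $d(N(\hat u,G^{-1}),\tilde\Pi)^2=O_p(\bar\gamma_n^2ph+\omega)$. Lemma 2.4 completes the proof, since $e^{-c/h}=o(\omega^{1/2})$. □

*Proof of Theorem 2.3.* By (2.1), $\sup_u\|\nabla^4W(u)\|^2\le C\sum e_i^2h_i^3=O_p(\omega)$, and $\omega\le C\Lambda_n^2$ by hypothesis. Lemma 2.6 therefore shows that Lemma 2.5 applies, with a fixed $M$ and with $S\ge\Lambda_n/M$, on an event of probability as close to one as we wish. The error $Ce^{-c/h}$ of Lemma 2.4 is $o(\min(1,\Lambda_n))$, because $\Lambda_n\ge ch$. □

*Proof of Theorem 2.1.* Sufficiency in (a) and (b) is contained in Theorem 2.2.

In (c), $g$ is affine. The posterior is $N(\tilde\beta,B_n^{-1})$ truncated to $\Theta_n$, where the unconstrained MLE $\tilde\beta$ has law $N(\beta_0,B_n^{-1})$. The probability that $\tilde\beta\notin\Theta_n$ and the expected mass removed by truncation are both at most $2ne^{-cn/p}$. This tends to zero if $(p\log p)/n\to0$.

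For necessity it is enough to work along a subsequence. Put $m=\lfloor n/p\rfloor$, so that $m\to\infty$, and let $t^+$ be the right endpoint of $\mathcal I$. We use two observations.

(i) Take a design with $p'<p$ columns, at most $mp'$ rows and leverages $O(1/m)$. It can be completed to a balanced $n\times p$ design by splitting the other rows into $p-p'$ groups of size at least $m$, each with its own indicator column. The posterior is then a product. Since marginals of normal laws are normal, $d_n$ is at least the corresponding distance $d_n'$ for the smaller design.

(ii) A law on $\mathbb R$ whose density is nondecreasing up to a point $b$ and zero afterwards is at distance at least $1/50$ from every normal law. By an affine change it suffices to compare with $N(0,1)$. If $b<2$, use the set $(2,\infty)$. If $b\ge2$, the law gives $[1,2]$ at least the mass of $[0,1]$, whereas the normal masses are about $0.136$ and $0.341$.

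*Case (a).* Suppose $p\ge cm$. Choose an interior $t$ with $\gamma(t)\ne0$. Take the one-way layout with $p'=\lfloor cm/2\rfloor$ groups of size $m$ and all $t_i=t$. It satisfies (A3), and $\Lambda_n^2\ge\gamma(t)^2w(t)^{-3}p'/m$, which is bounded away from zero. By Theorem 2.3, $d_n'$ does not tend to zero in probability.

*Case (b), $g'''\not\equiv0$.* Suppose $p\ge cm^2$. Choose an interior $t$ with $g'''(t)\neq0$. Take the one-way layout with $p-1$ groups of size $m$, one further group, and all $t_i=t$.

If $d_n\to_p0$, choose $\zeta_n\to0$ so slowly that $d_n=o_p(\zeta_n)$ and $m\zeta_n\to\infty$. The first $p'=\lfloor m^2\zeta_n^2\rfloor$ groups form a design with $\Lambda_n^2\asymp p'\eta_n^4\asymp\zeta_n^2$. Theorem 2.3 gives $\zeta_n/d_n'=O_p(1)$, which contradicts $d_n'\le d_n$.

*Case (b), $g'''\equiv0$.* Here $g$ is quadratic. It is not affine, for otherwise $\psi''$ would be constant and the family normal. Since $(\psi\circ g)'''=\gamma+\psi'(g)g'''=0$, the function $\psi\circ g$ is also a polynomial of degree at most two. After affine changes of $x$ and $t$, the log-likelihood is thus $-xt^2/2+t$, with $\mathcal I\subset(0,\infty)$. This is the inverse Gaussian family with mean $1/t$ and shape $1$. The change of $t$ is harmless, because every row of the design below sums to one.

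Suppose $p\ge3c_1^2m^2$ with $c_1>0$, and put $N=\lfloor c_1^2m^2\rfloor$. Take $N$ groups of size $\lfloor m/2\rfloor$ and $N$ groups of size $m$. Add one row $z_*$, whose first $N$ entries are $N^{-1/2}+N^{-1}$ and whose last $N$ entries are $-N^{-1/2}$. All leverages are $O(1/m)$. Let all true coefficients equal an interior point $t>t^+-c_1$.

If group $j$ has size $m_j$ and response total $X_j$, its likelihood is proportional to the $N(m_j/X_j,1/X_j)$ density. By the inverse Gaussian moment formulas [19], $m_j/X_j$ has mean $t+1/m_j$ and variance $O(1/m)$. Under the product of these normal laws, $\tau=z_*^T\beta$ is therefore normal with mean $t+c_1+o_p(1)$ and variance $O_p(1/m)$. The extra observation $x_*$ contributes the factor $\exp(-x_*\tau^2/2+\tau)$, which keeps $\tau$ normal and moves its mean by $o_p(1)$.

By Chernoff's bound, $\max_j|m_j/X_j-t|\to_p0$. Conditioning on any value $\tau\in\mathcal I$ shifts the mean of each $\beta_j$ by $O(N^{-1/2})$ and leaves its variance $O(1/m)$. So the constraints $\beta_j\in\mathcal I$ have conditional probability $1-o_p(1)$, uniformly in $\tau\in\mathcal I$.

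The posterior of $\tau$ is thus within $o_p(1)$ of a normal law with mean exceeding $t^+$, truncated to $\mathcal I$. Now apply (ii).

*Case (c).* Suppose $\log p\ge cm$, and note that $w$ is constant. Use $p-1$ groups of size $m$, with common true value $t$ satisfying $w(t^+-t)^2<c$. Each unconstrained group estimate exceeds $t^+$ with probability $\exp\{-mw(t^+-t)^2/2+o(m)\}$. With probability tending to one, some estimate does so, and (ii) applies to the posterior of that coefficient. □

The next result shows that the rate for the Anscombe link is not peculiar to unfavourable designs.

**Corollary 2.1.** *Assume (A0) and (A1), with an Anscombe link and the uniform prior. Suppose that $|g'''(t_i)|$ is bounded away from zero, $p\to\infty$ and $p^3/n^2\to0$. Then for every balanced sequence of designs, both $d_n$ and $d(\Pi_n,N(\hat\beta,\hat J_n^{-1}))$ are of exact order $p^{3/2}/n$ in probability.*

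*Proof.* We have $\Lambda_n^2\ge c\sum h_i^3\ge cp^3/n^2\ge cp\eta_n^4$. Apply Theorems 2.2 and 2.3. □

**Remark 2.1.** In the two families where the Anscombe link makes the log-likelihood exactly quadratic, the normal and the inverse Gaussian, normality fails because a fitted predictor leaves $\mathcal I$. In all other cases it fails in the interior, through the shape of the likelihood.

The approximation of [7] uses the expected information $\hat B_n=\sum w(z_i^T\hat\beta)z_iz_i^T$. That choice forfeits the gain.

**Theorem 2.4.** *Let $g$ be an Anscombe link, satisfying (A0), for a family that is not normal, and let the prior be uniform on $\Theta_n$. Suppose that $p\to\infty$ and $p^3/n^2\to0$, but $p^2/n\not\to0$. Then there are balanced designs and true values satisfying (A1) for which $d(\Pi_n,N(\hat\beta,\hat B_n^{-1}))$ does not tend to zero in probability.*

*Proof.* Choose an interior $t$ with $g''(t)\ne0$, and put $k=\lfloor m/3\rfloor$, with $m$ as above. A block consists of two columns and $k$ copies of each row $(1,v)$, $v=-1,0,1$, with true coefficients $(t,0)$. Take $\lfloor(p-1)/2\rfloor$ disjoint blocks and complete the design as in (i). We have

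$$\hat J_n-\hat B_n=-\sum_i\{x_i-\psi'(g(z_i^T\hat\beta))\}\,g''(z_i^T\hat\beta)\,z_iz_i^T .$$

Lemmas 2.2 and 2.4, applied to a single block, give $\hat u=\Delta+o_p(1)$ there. Hence $\sqrt k$ times the vector of its three mean residuals converges in law to $\xi(1,-2,1)$, with $\xi$ a nondegenerate normal variable. The $(2,2)$ entry of that block of $\hat J_n-\hat B_n$, divided by $\sqrt k$, therefore converges in law to $-2g''(t)\xi$.

The blocks are independent and identically distributed. So with probability tending to one,
$$\|\hat B_n^{-1/2}\hat J_n\hat B_n^{-1/2}-I\|^2\ge cp/k\ge cp^2/n.$$
By Theorem 1.1 of [5], $d(N(\hat\beta,\hat J_n^{-1}),N(\hat\beta,\hat B_n^{-1}))$ is at least $1/100$ times the minimum of $1$ and this norm. The first of these laws approximates $\Pi_n$ by Theorem 2.2, so the second does not. □

## 3. Proof of the Lemmas

By (A0), $\log Ee^{\lambda\varepsilon_i}\le C\lambda^2$ for $|\lambda|\le c$. In particular, each moment of $\varepsilon_i$ is bounded uniformly in $i$ and $n$.

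*Proof of Lemma 2.1.* (a) Let $y_i$ be independent centred variables with bounded fourth moments. Only paired indices contribute to $E\operatorname{tr}(\sum y_ia_ia_i^T)^4$, so this is at most $Ch^2\sum_{i,j}H_{ij}^2\le C\omega\to0$. Take $y_i=\varepsilon_ig''(t_i)$, and then $y_i=e_i^2-Ee_i^2$.

(b) For fixed $l\ge2$, the Marcinkiewicz–Zygmund inequality gives $E|a_i^T\Delta|^l\le C(\sum_jH_{ij}^2)^{l/2}\le Ch_i^{l/2}$. So $E\sum_i(a_i^T\Delta)^6\le C\omega\to0$. By the Cauchy–Schwarz inequality, $Ee_i^2(a_i^T\Delta)^4\le Ch_i^2$.

(c) The sum equals $\sum_{i,j}\varepsilon_i\varepsilon_jv_{ij}$, where $v_{ij}=b_ig'(t_j)H_{ij}a_i^{\otimes l}$. By (2.1) its mean has squared norm at most $C\sum h_i^{l+1}$. Its total variance is at most $C\sum_{i,j}\|v_{ij}\|^2\le C\sum h_i^{l+1}$. Both are at most $Cph^l$. □

*Proof of Lemma 2.2.* By (2.3), $\|u-\hat u\|\le2\|\nabla W(u)\|$ for every $u$. Now
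$$\nabla W(\Delta)=(J-I)\Delta+\sum_iR_i'(a_i^T\Delta)a_i,\qquad |R_i'(s)|\le Ce_is^2.$$
So $\|\nabla W(\Delta)\|^2=O_p(ph)$, by (2.1) and Lemma 2.1(b), (c).

Since $\tilde E\nabla W=0$,
$$\nabla W(\bar u)=\sum_i\{R_i'(a_i^T\bar u)-\tilde ER_i'(a_i^Tu)\}a_i.$$
The expression in braces is at most $Ce_i\operatorname{Var}_{\tilde\Pi}(a_i^Tu)\le Ce_ih_i$ in absolute value. Hence $\|\nabla W(\bar u)\|^2\le C\sum e_i^2h_i^2=O_p(ph)$. This proves the first claim. The others follow from $E\|\Delta\|^2=p$, Lemma 2.1(b) and $h\cdot ph\to0$. □

*Proof of Lemma 2.3.* Put $\bar q_i=(1-\chi(\cdot/\delta))q_i$ and $\bar r_i=(1-\chi(\cdot/\delta))r_i$. Both vanish on $[-\delta,\delta]$. With $s_i=a_i^Tu$,

$$\log Z_n(u)+W(u)=-\sum_i\bar q_i(s_i)+\sum_i\varepsilon_i\bar r_i(s_i).\tag{3.1}$$

Write $u=v+y$, with $v$ the point of $Q$ nearest to $u$. Put $y_i=a_i^Ty$ and $F=\{i:|y_i|>\delta/2\}$. Then $\|y\|=D(u)$ and $|s_i-y_i|\le\alpha$, so only the indices in $F$ contribute to (3.1). If $F$ is empty there is nothing to prove. Otherwise,

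$$\|y\|^2\ge\frac{\delta^2}{4h},\qquad \sum_{i\in F}e_i\le\frac4{\delta^2}\sum_ie_iy_i^2\le C\|y\|^2.\tag{3.2}$$

For $i\in F$, (2.2) gives
$$-\bar q_i(s_i)\le\tfrac12(1-3c_0)(1+2\alpha/\delta)^2w(t_i)y_i^2.$$
Since $\sum w(t_i)y_i^2=\|y\|^2$, the first term on the right of (3.1) is at most $\frac12(1-2c_0)\|y\|^2$ when $\alpha$ is small.

To treat the second term, extend $\bar r_i$ to $\mathbb R$ by keeping it constant beyond the endpoints of $\mathcal I-t_i$. These functions are uniformly bounded and uniformly Lipschitz. Let $\xi\sim N(0,\lambda^{-2}I)$, write $\xi_i=a_i^T\xi$, and put

$$X=E_\xi\exp\sum_i\{\lambda\varepsilon_i\bar r_i(\xi_i)-C_1\lambda^2\bar r_i(\xi_i)^2\}.$$

For a suitable $C_1$ and all small $\lambda>0$ we have $EX\le1$. Change variables from $\xi$ to $y+\xi$ and apply Jensen's inequality. This gives, simultaneously for all $y$,

$$E_\xi\sum_i\varepsilon_i\bar r_i(y_i+\xi_i)\le C_1\lambda\,E_\xi\sum_i\bar r_i(y_i+\xi_i)^2+\frac\lambda2\|y\|^2+\frac{\log X}{\lambda}.$$

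For $i\notin F$, we have $\bar r_i(s_i)=0$, and $\bar r_i(y_i+\xi_i)$ vanishes unless $|\xi_i|>\delta/2$. That event has probability at most $C\lambda^{-6}h_i^3$. For $i\in F$,
$$|\bar r_i(s_i)-E_\xi\bar r_i(y_i+\xi_i)|\le C(\alpha+h^{1/2}/\lambda).$$
Together with (3.2), these bounds give

$$\sum_i\varepsilon_i\bar r_i(s_i)\le C\Big(\alpha+\lambda+\frac{h^{1/2}}\lambda\Big)\|y\|^2+C\lambda^{-6}\sum_ie_ih_i^3+\frac{\log^+X}\lambda,$$

where $C$ depends on neither $\alpha$ nor $\lambda$.

Fix $\alpha$ and $\lambda$ with $C(\alpha+\lambda)\le c_0/4$. The last two terms are $O_p(1)$ and do not involve $u$, while $\|y\|^2\ge\delta^2/(4h)\to\infty$. With probability tending to one, the right side is therefore at most $c_0\|y\|^2/2$ for all $u$ under consideration. Adding the bounds for the two terms of (3.1) proves the lemma. □

*Proof of Lemma 2.4.* We have $Q\subset U_n$ and $Z_n=e^{-W}$ on $Q$. By Lemma 2.2 we may assume that $\hat u\in Q$ and $\max_i|a_i^T\bar u|\le\alpha/2$. Then $D(u)\le\|u-\hat u\|$, and Lemma 2.3 and (2.3) yield
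$$\log Z_n(u)\le\log Z_n(\hat u)-\tfrac14c_0\|u-\hat u\|^2,\qquad u\in U_n.$$
This proves the first claim.

By concentration,
$$\tilde\Pi(Q^c)\le2\sum_i\exp\Big(-\frac{\alpha^2}{16h_i}\Big)\le Ce^{-c/h}\sum_ih_i^3\le Ce^{-c/h}.$$
The function $D$ is 1-Lipschitz and vanishes on $Q$, so $\tilde ED\le C$ by the Poincaré inequality. Fix $\vartheta>1$ with $\vartheta(1-c_0)<\rho$. Concentration then gives
$$\tilde E\exp\{\vartheta(1-c_0)D^2/2\}\le C.$$

Extend the log prior density, as a function of $u$, to a $C\kappa_n$-Lipschitz function $\ell$ on $\mathbb R^p$, and centre it so that $\tilde E\ell=0$. Then $\tilde E|e^\ell-1|\le C\kappa_n$, and each moment of $e^\ell$ is bounded.

The density of the posterior with respect to $\tilde\Pi$ is proportional to $\phi=1_{U_n}Z_ne^{W+\ell}$, which equals $e^\ell$ on $Q$. By Lemma 2.3 and Hölder's inequality, $\tilde E(\phi1_{Q^c})\le Ce^{-c/h}$. Hence $\tilde E|\phi-1|\le C(\kappa_n+e^{-c/h})$, and the distance in question is at most $\tilde E|\phi-1|$. □

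*Proof of Lemma 2.5.* We may take $\nu$ nondegenerate. Put $\varphi=\log(d\tilde\Pi/d\nu)$. Let $S_0^2=\operatorname{Var}_{\tilde\Pi}\varphi$ and $S_l^2=\tilde E\|\nabla^l\varphi\|^2$ for $l\ge1$. Whatever $\nu$ is, $S_3=S$ and $S_4\le MS$.

Let $\mathcal L\phi=\operatorname{tr}\nabla^2\phi-\nabla W^T\nabla\phi$. Integration by parts gives

$$\tilde E\|\nabla\phi\|^2=-\tilde E(\phi\,\mathcal L\phi),\qquad \tilde E(\mathcal L\phi)^2=\tilde E\|\nabla^2\phi\|^2+\tilde E(\nabla\phi^T\nabla^2W\nabla\phi).$$

Apply these to $\varphi-\tilde E\varphi$ and to the entries of $\nabla\varphi$ and $\nabla^2\varphi$. All derivatives involved have polynomial growth, so the integrations are justified. The Cauchy–Schwarz inequality and (2.3) give

$$S_l^2\le S_{l-1}(S_{l+1}^2+2S_l^2)^{1/2},\qquad l=1,2,3.$$

Using these for $l=3,2,1$ in turn, we find that $S_1$, $S_2$, $S_3$ and $\sup\|\nabla^4\varphi\|$ are all at most $C_MS_0$.

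For a tensor-valued function $\Psi$, write $|\Psi|_l=(\tilde E\|\Psi\|^l)^{1/l}$. The Poincaré inequality applied to $\|\Psi\|^2$ gives
$$|\Psi|_4^2\le|\Psi|_2^2+8|\nabla\Psi|_4^2.$$
Four applications of this, starting from $\Psi=\varphi-\tilde E\varphi$, show that $|\varphi-\tilde E\varphi|_4\le C_MS_0$.

Let $u,u'$ be independent draws from $\tilde\Pi$. By the Paley–Zygmund inequality, $|\varphi(u)-\varphi(u')|\ge S_0$ with probability at least $c_M$. Hence $\tilde\Pi(|\varphi|\ge S_0/2)\ge c_M/2$, and
$$2d(\tilde\Pi,\nu)=\tilde E|1-e^{-\varphi}|\ge\tfrac12c_M(1-e^{-S_0/2}).$$
As $S_0\ge S/C_M$, the lemma follows. □

*Proof of Lemma 2.6.* By (2.4), $E\|T_3\|^2=\Lambda_n^2$. Also,
$$\operatorname{Var}\|T_3\|^2\le C\sum_i\langle ET_3,a_i^{\otimes3}\rangle^2+C\sum_{i,j}H_{ij}^6\le Ch^2\Lambda_n^2+Cph^4\le C\Lambda_n^4/p.$$
The second step uses the dual form of (2.1), and the third uses $\omega\le C\Lambda_n^2$. Thus $\|T_3\|/\Lambda_n\to_p1$.

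Put $T_4=\nabla^4W(0)$ and $\bar T_4=ET_4$, so that $T_4-\bar T_4=-\sum\varepsilon_ig^{(4)}(t_i)a_i^{\otimes4}$. By Taylor's formula, (2.1), concentration and Lemma 2.2,

$$\tilde E\|\nabla^3W(u)-T_3-T_4[u]\|^2\le Ch^2\sum_ie_i^2\{(a_i^T\bar u)^4+h_i^2\}=o_p(\omega).$$

Here we used $\sum e_i^2(a_i^T\bar u)^4\le C\|\bar u\|^2\max_i(a_i^T\bar u)^2=o_p(p)$. Since the covariance of $\tilde\Pi$ is at least $I/2$,
$$\tilde E\|T_3+T_4[u]\|^2\ge\|T_3+T_4[\bar u]\|^2+\tfrac12\|T_4\|^2.$$
Therefore

$$\|T_3+T_4[\bar u]\|+\|T_4\|\le CS+o_p(\omega^{1/2}).\tag{3.3}$$

Now write
$$T_4[\bar u]=\bar T_4[\Delta]+(T_4-\bar T_4)[\Delta]+T_4[\bar u-\Delta].$$
The first term has mean square norm $\|\bar T_4\|^2$. The second has squared norm $O_p(ph^3)$ by Lemma 2.1(c). So has the third, by Lemma 2.2 and the bound $\|T_4[v]\|^2\le Ch^2\|v\|^2$. Moreover, $E\|T_4-\bar T_4\|^2\le Cph^3$.

Since $ph^3=o(\omega)$, it follows that $\|T_4[\bar u]\|\le O_p(1)\|T_4\|+o_p(\omega^{1/2})$. With (3.3), this gives $\|T_3\|\le O_p(1)S+o_p(\Lambda_n)$, which proves the lemma. □

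## 4. Applications and Illustration by Examples

Let $\mu=\psi'(\theta)$ be the mean and $V(\mu)$ the variance function. The Anscombe link is $t=\int^\mu V(y)^{-2/3}dy$, and differentiation gives

$$g'''=\frac{2V'^2-3VV''}{9V}.$$

Table 1 lists the link for the standard families. The last column is the critical dimension given by Theorem 2.1.

**TABLE 1.** Anscombe links, up to affine changes

| Family | Linear predictor | Critical $p$ |
|---|---|---|
| Bernoulli | $\int_0^\mu\{y(1-y)\}^{-2/3}dy$ | $n^{2/3}$ |
| Poisson | $\mu^{1/3}$ | $n^{2/3}$ |
| Negative binomial, size $r$ | $\int_0^\mu(y+y^2/r)^{-2/3}dy$ | $n^{2/3}$ |
| Gamma, known shape | $\mu^{-1/3}$ | $n^{2/3}$ |
| Inverse Gaussian, known shape | $\mu^{-1}$ | $n^{2/3}$ |
| Normal, known variance | $\mu$ | $n/\log n$ |

In the first four rows $g'''$ never vanishes, so Corollary 2.1 applies to every balanced design. Logistic, probit and log-linear Poisson regression fall under Theorem 2.1(a) and have critical dimension $n^{1/2}$. So does Poisson regression with the variance-stabilizing square-root link.

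Consider Poisson regression with $\mu_i=(z_i^T\beta)^3$ and $\mathcal I\subset(0,\infty)$. With $\hat t_i=z_i^T\hat\beta$,

$$\hat J_n=\sum_i\Big(\frac{3x_i}{\hat t_i^{\,2}}+6\hat t_i\Big)z_iz_i^T,\qquad \hat B_n=\sum_i9\hat t_i\,z_iz_i^T .$$

Suppose that (A1) holds, the design is balanced and $p=o(n^{2/3})$. Then $N(\hat\beta,\hat J_n^{-1})$ gives every set its posterior probability up to $o_p(1)$, uniformly over sets. This covers intervals for single coefficients as well as simultaneous bands for all the $\mu_i$. By Theorem 2.4, the statement is false in general with $\hat B_n$, although the two matrices cost the same to compute. These are statements about posterior content; we claim nothing about frequentist coverage.

The approximation is not confined to the uniform prior. Suppose that the coefficients have independent priors with uniformly Lipschitz log-densities, truncated to $\Theta_n$, and that $A_n\ge cnI$. Then $\kappa_n=O((p/n)^{1/2})$, and Theorem 2.2 covers the whole range $p=o(n^{2/3})$.

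In general, a change of link changes the model, and the link must first of all fit the data. In a one-way layout it is only a reparametrization of the group means, and the gain is free. For $p$ Poisson groups of equal size, the posterior of the cube roots of the means is asymptotically normal when $p=o(n^{2/3})$, while that of their logarithms requires $p=o(n^{1/2})$. Here each prior is uniform over a compact range on its own scale.

## References

[1] F. J. Anscombe, *Normal likelihood functions*, Ann. Inst. Statist. Math., 16 (1964), 1–19.

[2] J.-Y. Audibert and O. Catoni, *Robust linear least squares regression*, Ann. Statist., 39 (2011), 2766–2794.

[3] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, Cham, 2014.

[4] D. Bontemps, *Bernstein–von Mises theorems for Gaussian regression with increasing number of regressors*, Ann. Statist., 39 (2011), 2557–2584.

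[5] L. Devroye, A. Mehrabian, and T. Reddad, *The total variation distance between high-dimensional Gaussians with the same mean*, arXiv:1810.08693.

[6] B. Efron and D. V. Hinkley, *Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information*, Biometrika, 65 (1978), 457–487.

[7] S. Ghosal, *Normal approximation to the posterior distribution for generalized linear models with many covariates*, Math. Methods Statist., 6 (1997), 332–348.

[8] P. Hougaard, *Parametrizations of non-linear models*, J. Roy. Statist. Soc., Ser. B, 44 (1982), 244–252.

[9] M. J. Kasprzak, R. Giordano, and T. Broderick, *How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences*, arXiv:2209.14992.

[10] R. E. Kass and E. H. Slate, *Some diagnostics of maximum likelihood and posterior nonnormality*, Ann. Statist., 22 (1994), 668–695.

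[11] A. Katsevich, *Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound*, arXiv:2308.06899.

[12] A. Katsevich, *The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction*, arXiv:2306.07262.

[13] A. Katsevich and A. Katsevich, *High-dimensional Laplace asymptotics up to the concentration threshold*, arXiv:2602.23151.

[14] A. Katsevich and P. Rigollet, *On the approximation accuracy of Gaussian variational inference*, arXiv:2301.02168.

[15] H. Li and X. Lu, *Bernstein–von Mises theorem for sparse generalized linear models*, arXiv:2605.27137.

[16] E. Mammen, *Asymptotics with increasing dimension for robust regression with applications to the bootstrap*, Ann. Statist., 17 (1989), 382–400.

[17] R. Nickl and S. Wang, *On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms*, J. Eur. Math. Soc., 26 (2024), 1031–1112.

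[18] V. Spokoiny, *Bernstein–von Mises theorem for growing parameter dimension*, arXiv:1302.3430.

[19] M. C. K. Tweedie, *Statistical properties of inverse Gaussian distributions. I*, Ann. Math. Statist., 28 (1957), 362–377.
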